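# Covariance ordering of Metropolized backward sampling for all functions of the trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolized backward sampling modifies conditional sequential Monte Carlo by making a forced move at each step of the backward pass. It is known to reduce the lag-one autocovariances of functions of one or two consecutive states. Whether it does so for every function of the trajectory, and hence reduces every asymptotic variance, was left open. We show that the answer is negative for the method and for its coupled version, but that an arbitrarily small damping of the method restores the ordering. If each forced move before the final time is made with probability $\theta<1$, then, under strong mixing and with a number of particles above a threshold which does not depend on the time horizon, the sampler dominates backward sampling for all square-integrable functions. For $\theta=1$, this fails on a fixed four-state model for all large numbers of particles. Without assumptions on the model, we show that the worst-case ratio of the Dirichlet forms is exactly $1-\theta^2$, and we extend the known lag-one orderings to additive functionals.

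*Key words and phrases:* Asymptotic variance, backward sampling, covariance ordering, Metropolized Gibbs sampler, particle Gibbs, positive operator.

## 1. Introduction

### 1.1 Particle Gibbs and Metropolized backward sampling

An iteration of conditional sequential Monte Carlo (CSMC; Andrieu, Doucet and Holenstein, 2010) surrounds the current trajectory of length $T$, called the reference, with $N-1$ new particles per time step, and then selects a path through the particles. Backward sampling (BS; Whiteley, 2010) selects this path by Gibbs draws, from time $T$ down to time $1$. Each draw may return the index of the reference.

The forced move of Liu (1996) makes such returns less likely. Chopin and Singh (2013) used it for the final index; together with BS, this gives the rule FM-BS. Corenflos (2026) used it at all times, which gives Metropolized backward sampling (M-BS), and also introduced a coupled variant (CM-BS).

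### 1.2 Lag-one autocovariances and asymptotic variances

The main result of Corenflos (2026, Theorem 1) is that M-BS and CM-BS improve on FM-BS, and FM-BS on BS, in the update rate of each state $x_t$ and in the lag-one autocovariance of each function $f(x_t)$. For M-BS, his Corollary 1 also covers functions $f(x_t,x_{t+1})$.

These statements do not compare Monte Carlo errors, even for $f(x_t)$, because one application of the Markov operator turns $f(x_t)$ into a function of the whole trajectory. All asymptotic variances of two reversible samplers are ordered exactly when all lag-one autocovariances are (Tierney, 1998; Mira and Geyer, 1999). Corenflos (2026, Section 6) asks whether M-BS or CM-BS dominates BS in this sense, and how the two rules compare with each other.

### 1.3 Contributions

We study the rule M$_\theta$-BS, which makes each forced move before time $T$ with probability $\theta$. It has the cost of BS, and interpolates between FM-BS and M-BS.

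Our main result, Theorem 1, shows that M$_\theta$-BS dominates FM-BS and BS on the whole of $L^2(\pi)$. It holds for every $\theta<1$, under strong mixing, once $N$ exceeds a threshold independent of $T$. All asymptotic variances and the $L^2$ convergence rates are then ordered (Corollary 1).

The range $\theta<1$ is sharp. Neither M-BS nor CM-BS dominates BS, even on fixed strongly mixing models with $N$ arbitrarily large, and neither dominates the other (Propositions 2 and 3). This answers both questions above.

For arbitrary models and all $N\ge2$, Theorem 2 bounds the ratio of the Dirichlet forms of M$_\theta$-BS and FM-BS between $1-\theta^2$ and $1+\theta$. Both constants are optimal, and the undamped rules can inflate an asymptotic variance by an arbitrarily large factor (Proposition 4). Theorem 2 also extends the autocovariance orderings of Corenflos (2026) to sums over time. Under strong mixing, Proposition 1 turns these into strict orderings of asymptotic variances, also for the undamped rules. Proofs are collected in Appendix A.

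### 1.4 Related work

Chopin and Singh (2015, Theorems 10 and 11) proved that BS defines a positive operator and dominates ancestral tracing for all functions. Our mixing condition is that of Karjalainen et al. (2026), whose spectral bound for BS is used in Proposition 1 only.

For $T=1$, FM-BS is the multiple-try independence sampler of Yang and Liu (2023). Its positivity, recalled in Lemma 3, is known (Bertholom, Douc and Roueff, 2026, Proposition A.4), and follows from a level-set representation as in Rudolf and Ullrich (2013). Neal (2024, Section 3) noted that Peskun's ordering is lost when two binary variables are both forced to flip. Proposition 4 builds on this observation, the difficulty being to obtain nearly certain flips from randomly generated particles.

Lemma 2 is a path-space version of the backward recursion of Corenflos (2026, Section 4.1). The proof of Theorem 1 also uses the classical $h$-transform of Feynman–Kac models (Del Moral, 2004), the replacement method of Lindeberg (1922), and the idea, due to Campanato (1964), of measuring regularity by polynomial approximation.

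## 2. Backward sampling and damped forced moves

### 2.1 Feynman–Kac models and conditional SMC

Let $m_1$ be a probability density and $m_2,\dots,m_T$ transition densities on a $\sigma$-finite measure space $\mathsf X$, and let $g_1,\dots,g_T$ be positive potentials. The target, assumed normalizable, is
$$
\pi(x_{1:T})\propto m_1(x_1)g_1(x_1)\prod_{t=2}^T m_t(x_{t-1},x_t)g_t(x_t).
$$
Theorem 1, Corollary 1 and Proposition 1 use the following condition, with $\varepsilon\in(0,1/2]$.

**(A)** For every $t$, the functions $m_t$ and $g_t$ take values in $[\varepsilon,1/\varepsilon]$.

Given the reference $x_{1:T}$, the forward pass draws $b_1,\dots,b_T$ independently and uniformly in $\{1,\dots,N\}$ and sets $x_t^{b_t}=x_t$. The other particles are drawn independently from $m_1$ at time $1$, and from $\sum_iW_{t-1}^im_t(x_{t-1}^i,\cdot)$ at time $t\ge2$, where $W_t^i=g_t(x_t^i)/\sum_jg_t(x_t^j)$. We write $\mathbf x=\mathbf x_{1:T}$ for all the particles. The backward probabilities are
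$$
B_t(i\mid j)\propto W_t^i\,m_{t+1}(x_t^i,x_{t+1}^j).
$$
A selection rule draws indices $l_T,\dots,l_1$ and returns $\tilde x_t=x_t^{l_t}$.

### 2.2 The damped forced move

At time $t<T$, let $\mathbf p=B_t(\cdot\mid b_{t+1})$ and $\mathbf q=B_t(\cdot\mid l_{t+1})$. At time $T$, let $\mathbf p=\mathbf q=(W_T^i)_i$. Given $b_t=i$, each of our rules selects $l_t=i'\ne i$ with probability
$$
q_{i'}+\gamma_t(i,i')/p_i,
$$
and selects $l_t=i$ otherwise. With the convention $0/0=0$, define
$$
\gamma^F(i,i')=p_ip_{i'}\frac{p_i\wedge p_{i'}}{1-p_i\wedge p_{i'}},\qquad
\gamma^C(i,i')=\frac{p_iq_i\,p_{i'}q_{i'}}{\sum_jp_jq_j-(p_iq_i)\wedge(p_{i'}q_{i'})}.
$$
The rules correspond to the following choices of $\gamma_t$.

| Rule | $t=T$ | $t<T$, $b_{t+1}=l_{t+1}$ | $t<T$, $b_{t+1}\ne l_{t+1}$ |
|---|---|---|---|
| BS | $0$ | $0$ | $0$ |
| M$_\theta$-BS, $\theta\in[0,1]$ | $\gamma^F$ | $\theta\gamma^F$ | $0$ |
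| CM-BS | $\gamma^F$ | $\gamma^F$ | $\gamma^C$ |

The choice $\gamma^F$ is Liu's forced move, which goes from $i$ to $i'$ with probability $p_{i'}/(1-p_i\wedge p_{i'})$. The choice $\theta\gamma^F$ is a forced move with probability $\theta$ and a Gibbs draw otherwise. We denote the resulting Markov operators by $P_{\rm BS}$, $P_\theta$ and $P_{\rm CM}$. Those of FM-BS and M-BS are $P_{\rm FM}=P_0$ and $P_{\rm M}=P_1$.

## 3. Validity

All these rules are instances of Algorithm 1 of Corenflos (2026), since the symmetry condition of that algorithm is preserved by mixing kernels. The next lemma restates his Lemmas 3 and 4 and Proposition 1, with the ancestor indices summed out. The density (1) goes back to Andrieu, Doucet and Holenstein (2010).

**Lemma 1.** *Let $x_{1:T}\sim\pi$. For every rule, the density of $\mathbf x$ is proportional to*
$$
\prod_{t=1}^T\Big\{\sum_ig_t(x_t^i)\Big\}\prod_jm_1(x_1^j)\prod_{t=2}^T\prod_j\Big\{\sum_iW_{t-1}^im_t(x_{t-1}^i,x_t^j)\Big\}.\tag{1}
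$$
*Given $\mathbf x$ and $(b_{t+1:T},l_{t+1:T})$, the pair $(b_t,l_t)$ equals $(i,i')$ with probability*
$$
p_iq_{i'}+\gamma_t(i,i')\ \text{ if } i\ne i',\qquad p_iq_i-\sum_{j\ne i}\gamma_t(i,j)\ \text{ if } i=i'.\tag{2}
$$
*In particular, $b_{1:T}$ and $l_{1:T}$ are exchangeable given $\mathbf x$, and the operator is $\pi$-reversible.*

Unless stated otherwise, expectations refer to this stationary iteration.

## 4. Comparison of the selection rules

### 4.1 Autocovariances of functions of the trajectory

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$ and $L_0^2(\pi)$ the subspace of centred functions. We write $\mathcal E_P(f)=\langle f,(I-P)f\rangle$ for the Dirichlet form, abbreviated to $\mathcal E_{\rm BS}$, $\mathcal E_\theta$ and so on, and $\operatorname{var}(f,P)$ for the asymptotic variance. For $f\in L_0^2(\pi)$, the spectral theorem gives
$$
\operatorname{var}(f,P)+\operatorname{var}_\pi(f)=2\sup_{\phi\in L^2(\pi)}\{2\langle f,\phi\rangle-\mathcal E_P(\phi)\}.\tag{3}
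$$

Let $\psi$ be a square-integrable function of $(\mathbf x,b_{1:T})$, such as $f(x_{1:T})$. Set $\psi_t(b_{t:T})=\mathbb E(\psi\mid\mathbf x,b_{t:T})$ for $t\le T+1$, and
$$
\nabla_t^{ii'}\psi(b)=\psi_t(i,b_{t+1:T})-\psi_t(i',b_{t+1:T}),
$$
$$
\Gamma_t(\psi)=\mathbb E\sum_{i<i'}\gamma_t(i,i')\,\nabla_t^{ii'}\psi(b)\,\nabla_t^{ii'}\psi(l),\qquad
V_t(\psi)=\mathbb E\sum_{i<i'}p_ip_{i'}\{\nabla_t^{ii'}\psi(b)\}^2.
$$

**Lemma 2.** *For every rule and every $t\le T$,*
$$
\mathbb E\{\psi_t(b)\psi_t(l)\}=\mathbb E\{\psi_{t+1}(b)\psi_{t+1}(l)\}-\Gamma_t(\psi),\tag{4}
$$
*and $\sum_tV_t(\psi)=\mathbb E\operatorname{var}(\psi\mid\mathbf x)$. If $P$ is the operator of the rule and $f\in L^2(\pi)$, then*
$$
\langle f,(P_{\rm BS}-P)f\rangle=\sum_{t=1}^T\Gamma_t(f),\qquad\sum_{t=1}^TV_t(f)=\mathcal E_{\rm BS}(f).\tag{5}
$$

The term $\Gamma_T$ is an expected sum of squares, so FM-BS always dominates BS. For earlier times, $\Gamma_t$ is itself a lag-one product of functions of the later states. Its sign therefore depends on the positivity of the sampler on the remaining time steps. For one time step, positivity is explicit.

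**Lemma 3.** *Let $T=1$, with initial law $m$ and potential $g$. Let $\Sigma$ be the sum of the values of $g$ at $N-2$ independent draws from $m$, and let $e(r,r')=\mathbb E\{(\Sigma+r)^{-1}(\Sigma+r')^{-1}\}$. Under FM-BS,*
$$
\mathbb E\{f(x)f(\tilde x);b\ne l\}=\frac{N-1}{m(g)}\int_0^\infty m(gf\mathbf 1_{g\le r})^2\,e(r,r)\,dr,
$$
$$
\mathbb E\{f(x)f(\tilde x);b=l\}=\frac{N-1}{m(g)}\iint f(y)^2g(y)g(y')\{g(y)-g(y')\}_+\,e(g(y),g(y'))\,m(dy)m(dy').
$$

### 4.2 Domination for all square-integrable functions

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ and $\theta\in[0,1)$, there is a finite $N_0(\varepsilon,\theta)$ with the following property. For every $T$, every model satisfying* (A)*, every $N\ge N_0$ and every $f\in L^2(\pi)$,*
$$
0\le\langle f,P_\theta f\rangle\le\langle f,P_{\rm FM}f\rangle\le\langle f,P_{\rm BS}f\rangle.
$$

By (3), and because the norm of a positive operator is the supremum of its quadratic form on the unit sphere, we obtain the following.

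**Corollary 1.** *Under the conditions of Theorem 1, for every $f\in L^2(\pi)$,*
$$
\operatorname{var}(f,P_\theta)\le\operatorname{var}(f,P_{\rm FM})\le\operatorname{var}(f,P_{\rm BS}).
$$
*The norms of the three operators on $L_0^2(\pi)$ are ordered in the same way.*

The proof shows, backwards in $t$, that the sampler on the times $t,\dots,T$ is positive. To do so, it integrates out the particles at time $t$, and must control how the quadratic form of the later times depends on them. The control has to be relative to the form itself, since autocovariances can be exponentially small in $T$. Damping provides a fixed relative margin for this purpose. One time step may amplify errors by a constant factor, but high-order polynomial remainders contract by a high power of the mixing rate, which overcomes this amplification.

### 4.3 Arbitrary models and the size of the gain

We call $f\in L^2(\pi)$ *additive* if $f=\sum_t\varphi_t(x_t)$, and *pair-additive* if $f=\sum_t\varphi_t(x_t,x_{t+1})$. Complete-data scores are pair-additive; Corenflos (2026, Section 4.1) notes that such sums are not covered by his results.

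**Theorem 2.** *Let the model, $T$, $N\ge2$ and $\theta\in[0,1]$ be arbitrary, and let $f\in L^2(\pi)$.*

*(a) We have $\mathcal E_{\rm BS}(f)\le\mathcal E_{\rm FM}(f)$ and*
$$
(1-\theta^2)\,\mathcal E_{\rm FM}(f)\le\mathcal E_\theta(f)\le(1+\theta)\,\mathcal E_{\rm FM}(f).
$$
*Consequently, for $\theta<1$,*
$$
\operatorname{var}(f,P_\theta)\le\frac{\operatorname{var}(f,P_{\rm BS})+\theta^2\operatorname{var}_\pi(f)}{1-\theta^2}.
$$

*(b) If $f$ is pair-additive, then $\langle f,P_\theta f\rangle\le\langle f,P_{\rm FM}f\rangle$. If $f$ is additive, the same holds with $P_{\rm CM}$ in place of $P_\theta$.*

Under (A), these classes of functions have strictly smaller asymptotic variances, by a margin which is uniform in $T$.

**Proposition 1.** *There are $N_1<\infty$ and $c>0$, depending only on $\varepsilon$, such that the following holds under* (A) *for all $N\ge N_1$, $T\ge3$ and $\theta\in[0,1]$. Let $f\in L^2(\pi)$ depend only on $x_{1:T-2}$. If $f$ is pair-additive, then*
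$$
\operatorname{var}(f,P_\theta)\le\operatorname{var}(f,P_{\rm FM})-c\,\theta N^{-2}\operatorname{var}_\pi(f).
$$
*If $f$ is additive, then also*
$$
\operatorname{var}(f,P_{\rm CM})\le\operatorname{var}(f,P_{\rm M})-cN^{-1}\operatorname{var}_\pi(f).
$$

## 5. Illustration

We give three examples which delimit the results above. They are stated for lag-one autocovariances, but transfer to asymptotic variances as follows. Suppose that $\mathcal E_{\rm BS}(f)>0$ and $\mathcal E_{\rm BS}(f)\ge\lambda\mathcal E_P(f)$ with $\lambda>1$, and let $f'=(I-P_{\rm BS})f$. The supremum in (3) for $f'$ equals $\mathcal E_{\rm BS}(f)$ under BS. Under $P$, taking $\phi=\lambda f$ shows that it is at least $\lambda\mathcal E_{\rm BS}(f)$. Hence
$$
\operatorname{var}(f',P)>\lambda\operatorname{var}(f',P_{\rm BS}).\tag{6}
$$

The first model has $T=6$ and $x_t=(s_t,z_t)\in\{-1,1\}\times\{0,1\}$. Let $v=3$ if $z_4=1$ and $v=-1/3$ otherwise. Let $\nu(3)=1/10$ and $\nu(-1/3)=9/10$, a law with mean $0$ and variance $1$. The transitions draw every coordinate uniformly and independently, with two exceptions:

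- given $x_3$, the variable $v$ has law $\nu(v)(1+s_3v/4)$;
- given $x_4$, we have $z_5=1$ with probability $1/(12+30v)$.

The potentials are $g_4=12+30v\in\{2,102\}$, $g_5=1+12z_5$, and $g_t=1$ otherwise. Condition (A) holds with $\varepsilon=1/204$.

**Proposition 2.** *In this model, the function $f=s_1s_3s_5z_5/(1+s_3v/4)$ satisfies $\langle f,P_{\rm M}f\rangle>\langle f,P_{\rm BS}f\rangle$ for all large $N$. Thus Theorem 1 and Corollary 1 are false for $\theta=1$.*

For CM-BS, two time steps suffice.

**Proposition 3.** *Let $T=2$, $\mathsf X=\{-1,1\}$, $g_1=g_2=1$, $m_1=1/2$ and $m_2(s,v)=(1+sv/2)/2$. For $f(s,v)=sv/(1+sv/2)$, as $N\to\infty$,*
$$
\langle f,P_{\rm M}f\rangle=0,\qquad\langle f,P_{\rm BS}f\rangle=O(N^{-2}),\qquad\langle f,P_{\rm CM}f\rangle\sim\frac4{15N}.
$$

In the other direction, with independent states and constant potentials, CM-BS produces independent samples, whereas M-BS keeps the index at time $T-1$ with probability $1/N$. Hence neither of M-BS and CM-BS dominates the other.

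The last example drops the uniform mixing constant.

**Proposition 4.** *Let $N=2$ and $k\in\{1,2\}$. There is a sequence of three-state models, with functions $f$ taking values $\pm1$, along which*
$$
\langle f,P_{\rm BS}f\rangle\to0,\qquad\langle f,P_{\rm CM}f\rangle\to(-1)^k,\qquad\langle f,P_\theta f\rangle\to(-\theta)^k\quad\text{for all }\theta\in[0,1].
$$

Thus neither $1+\theta$ nor $1-\theta^2$ can be improved in Theorem 2. By (6), the ratio of the asymptotic variance of M-BS, or of CM-BS, to that of BS is unbounded over models and functions.

## 6. Discussion

Damping costs nothing per iteration and changes what can be guaranteed. Any $\theta<1$ bounds the possible loss in every model, and removes it under strong mixing with enough particles. Neither statement holds for $\theta=1$.

Theorem 1 needs assumptions which the univariate orderings of Corenflos (2026) do not. Its threshold $N_0$ has not been optimized and is very large, so that, for small $N$, our guarantees are those of Theorem 2. We do not know the true order of $N_0$ as $\theta\to1$, or whether the spectral gap of M-BS can be smaller than that of BS. We have only considered multinomial resampling and potentials of the current state.

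## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72** 269–342.

Bertholom, F., Douc, R. and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* **18** 137–160.

Chopin, N. and Singh, S. S. (2013). On the particle Gibbs sampler. arXiv:1304.1887v1.

Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer, New York.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2026). Mixing time of the conditional backward sampling particle filter. *J. R. Stat. Soc. B* **88** 1087–1106. Numbering as in arXiv:2312.17572.

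Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

Mira, A. and Geyer, C. J. (1999). Ordering Monte Carlo Markov chains. Technical report, School of Statistics, University of Minnesota.

Neal, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* **18** 1–8.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. B* **72** 306–307.

Yang, X. and Liu, J. S. (2023). Convergence rate of multiple-try Metropolis independent sampler. *Stat. Comput.* **33**. arXiv:2111.15084.

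## Appendix A: Proofs

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Under (2), for any functions $\varphi,\varphi'$ of an index, the mean of $\varphi(b_t)\varphi'(l_t)$ is
$$
\mathbf p(\varphi)\mathbf q(\varphi')-\sum_{i<i'}\gamma_t(i,i')\{\varphi(i)-\varphi(i')\}\{\varphi'(i)-\varphi'(i')\}.
$$
Taking $\varphi=\psi_t(\cdot,b_{t+1:T})$ and $\varphi'=\psi_t(\cdot,l_{t+1:T})$ gives (4). Next, $V_t(\psi)=\mathbb E\operatorname{var}(\psi_t\mid\mathbf x,b_{t+1:T})$, and these terms sum to $\mathbb E\operatorname{var}(\psi\mid\mathbf x)$. All $\Gamma_t$ vanish for BS, so $\langle f,P_{\rm BS}f\rangle=\mathbb E\{\mathbb E(f\mid\mathbf x)^2\}$. Summing (4) then gives (5). ∎

*Proof of Lemma 3.* Let $r$ be the potential of the reference and $r'$ that of a given other particle. This particle is proposed with probability $r'/(\Sigma+r')$ and selected with probability $r'/(\Sigma+r\vee r')$. It is therefore proposed and rejected with probability $r'(r-r')_+/\{(\Sigma+r)(\Sigma+r')\}$. Sum over the $N-1$ other particles, integrate, and use
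$$
(\Sigma+r\vee r')^{-1}=\int_0^\infty\mathbf 1_{r\le w}\mathbf 1_{r'\le w}(\Sigma+w)^{-2}\,dw.\qquad∎
$$

### A.2 Proof of Theorem 1

The last inequality follows from (5), so we prove the first two. Let $a=\varepsilon^4\le1/16$ and $\theta'=(1+\theta)/2$. Throughout, $N$ exceeds a threshold depending only on $(\varepsilon,\theta)$, and $|\cdot|_\infty$ is the supremum norm.

**Step 1: two quadratic forms and their recursion.**

Let $\pi_t$ be the law of $x_t$ under $\pi$. Let $p_t(y,\cdot)$ be the density, with respect to $\pi_{t+1}$, of the law of $x_{t+1}$ given $x_t=y$. Define $h_T\propto g_T$ and $h_t(y)\propto g_t(y)\int m_{t+1}(y,z)h_{t+1}(z)dz$, each with supremum $1$. Then, with a constant independent of $(y,z)$,
$$
g_t(y)m_{t+1}(y,z)h_{t+1}(z)\,dz\propto h_t(y)p_t(y,z)\,\pi_{t+1}(dz).\tag{7}
$$
By (A), $a\le h_t\le1$ and $p_t(y,\cdot)\ge a\,p_t(y',\cdot)$. Since $\int p_t(y,\cdot)\pi_t(dy)=1$, it follows that $a\le p_t\le1/a$.

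For bounded $\delta$, put $\delta^+=\int\delta(y)p_t(y,\cdot)\pi_t(dy)$. Call $\delta$ centred if $\pi_t(\delta)=0$. In that case $\delta^+$ is centred, and replacing $p_t$ by $p_t-a$ gives
$$
|\delta^+|_\infty\le(1-a)|\delta|_\infty.\tag{8}
$$
Let $\mathcal Z_t=\{\zeta:a\le\zeta\le1/a,\ \pi_t(\zeta)=1\}$. The map $\zeta\mapsto\zeta^+$ sends $\mathcal Z_t$ into $\mathcal Z_{t+1}$.

To a function $\zeta$ which is bounded above and away from zero, associate
$$
s=\pi_t(\zeta/h_t),\qquad\xi=\zeta/(sh_t),\qquad k_y=s\,h_t(y)\,p_t(y,\cdot).
$$
Consider the model on the times $t,\dots,T$ with initial law $\xi\pi_t$, and one stationary iteration of M$_\theta$-BS for it. For bounded $\Phi(x_{t:T})$ and $\Psi=\Phi/\zeta(x_t)$, define
$$
H_t^\zeta(\Phi)=\pi_t(\zeta)\,\mathbb E\{\Psi(x_{t:T})\Psi(\tilde x_{t:T})\},\qquad
D_t^\zeta(\Phi)=\pi_t(\zeta)\,\mathbb E\{\Psi(x_{t:T})\Psi(\tilde x_{t:T});b_t=l_t\}.
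$$
The same letters denote the associated symmetric bilinear forms, and $A_t^\zeta=(H_t^\zeta,D_t^\zeta)$. We have $H_1^1(f)=\langle f,P_\theta f\rangle$, and $A_t^{\lambda\zeta}=A_t^\zeta/\lambda$ for $\lambda>0$.

If $\alpha$ depends only on $x_t$, then $D_t^\zeta(\alpha\Phi,\Phi')=D_t^\zeta(\Phi,\alpha\Phi')$. Thus, when the form $D_t^\zeta$ is nonnegative, $D_t^\zeta(\alpha\Phi)$ is the integral of $\alpha^2$ against a nonnegative measure. We use this repeatedly to bound multipliers inside $D$.

Let $t<T$. Write $\Psi_y=\Psi(y,\cdot)$ and $u_y=p_t(y,\cdot)\Phi(y,\cdot)$. These are functions of $x_{t+1:T}$, and $k_y\Psi_y=u_y/\xi(y)$. Let $\mathrm E$ denote expectation over independent $y^1,\dots,y^N\sim\xi\pi_t$, with a subscript $i$ meaning evaluation at $y^i$. Set
$$
Z=\frac1N\sum_ik_i,\qquad\sigma^2=\frac{(N-1)k_1k_2(k_1\wedge k_2)}{NZ-k_1\wedge k_2},
$$
so that $\mathrm EZ=\zeta^+$.

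Integrating the later times out of (1) shows that the particles at time $t$ have density $\pi_{t+1}(Z)/\pi_t(\zeta)$ with respect to $(\xi\pi_t)^{\otimes N}$. Given these particles, by (1) and (7), the later variables are those of the model defining $A_{t+1}^Z$. The backward probabilities at time $t$ are $k_i/(NZ)$, evaluated at the state selected at time $t+1$. Hence (2) and the exchangeability of the particles give
$$
\begin{aligned}
H_t^\zeta(\Phi)&=\mathrm E\Big[H_{t+1}^Z\Big(\frac1N\sum_i\frac{u_i}{\xi_i}\Big)-\frac\theta{2N}D_{t+1}^Z\big(\sigma(\Psi_1-\Psi_2)\big)\Big],\\
D_t^\zeta(\Phi)&=\frac1N\,\mathrm E\big[H_{t+1}^Z(u_1/\xi_1)-\theta D_{t+1}^Z(\sigma\Psi_1)\big].
\end{aligned}\tag{9}
$$

The functions $Z/s$ and $\sigma/k_i$ do not depend on $\zeta$. Each form in (9) is therefore a sum of integrals of $s^{-1}(\xi_i\xi_j)^{-1}\xi_1\cdots\xi_N$ against finite signed measures which do not depend on $\zeta$. In particular, the forms extend holomorphically in $\zeta$, and their derivatives are integrals against finite measures. This justifies the uses of Fubini's theorem below. For $t=T$, the same follows from the formulas in Step 3.

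**Step 2: the induction hypothesis.**

Let $J_t^\zeta=H_t^\zeta-\theta'D_t^\zeta$. For a pair $A=(H,D)$ of forms at time $t$, let $\|A\|$ be the least $\lambda$ such that $|H(\Phi)|\le\lambda H_t^1(\Phi)$ and $|D(\Phi)|\le\lambda D_t^1(\Phi)$ for all $\Phi$. For derivatives $\partial^j$ in $\zeta$, we also take the supremum over directions with $|\delta|_\infty\le1$.

Let $n\ge3$ be an integer and $\kappa=1/(8n)$. For a function $\phi$ of $\tau\in[-1,1]$, let $\mathcal R\phi$ be $\phi$ minus its Lagrange interpolant at $3n$ equally spaced points. The map $\mathcal R$ is linear and
$$
|\mathcal R\phi|_\infty\le C_n\min\{|\phi|_\infty,|\phi^{(3n)}|_\infty\}.
$$

We prove the following statements by backward induction on $t$.

**(I)** For $Q\in\{J,D\}$, $\zeta,\zeta'\in\mathcal Z_t$ and $d=|\zeta-\zeta'|_\infty$,
$$
0\le Q_t^\zeta\le\exp(Ld+d^{\kappa/2})\,Q_t^{\zeta'}.
$$

**(II)** For $a^3\le\zeta\le a^{-3}$ and $j\ge0$, we have $\|\partial^jA_t^\zeta\|\le Mj^jN^{j/2}$, where $0^0=1$.

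**(III)** For $\zeta\in\mathcal Z_t$ and centred $\delta$ with $|\delta|_\infty\le N^{-1/4}$,
$$
\sup_{|\tau|\le1}\|\mathcal RA_t^{\zeta+\tau\delta}\|\le N^{-1/4}(\sqrt N|\delta|_\infty)^n.
$$

The constants $L$, $M$ and $n$ depend only on $(\varepsilon,\theta)$, and are chosen in this order, before the threshold on $N$. A generic constant $C$ may depend on them, but not on $t$, $T$ or $N$. By (I), the forms $H_t^\zeta$, $\zeta\in\mathcal Z_t$, are comparable within the factor $\exp\{(L+1)/a\}$, and so are the forms $D_t^\zeta$. This factor involves neither $M$ nor $n$. Also, $D_t^\zeta\le2H_t^\zeta$.

We make two reductions. First, by Cauchy's estimates on polydiscs of radius $1/(j\sqrt N)$, (II) follows from the bound $\|A_t^\zeta\|\le M$ for complex $\zeta$ within distance $N^{-1/2}$ of the functions in (II). For such $\zeta$, the real part of $\xi$ is bounded below, its imaginary part is $O(N^{-1/2})$, and $\pi_t(\xi)=1$. Hence, with constants depending only on $\varepsilon$,
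$$
1\le\pi_t(|\xi|)\le1+O(1/N),\qquad|\xi|/\xi=1+O(N^{-1/2}).\tag{10}
$$

Second, let $r=\sqrt N|\delta|_\infty$. Given (II), statement (III) follows from
$$
\|\mathcal RA_t^{\zeta+\tau\delta}\|\le\tfrac12N^{-1/4}r^n+C(|\delta|_\infty+N^{-1/2}).\tag{11}
$$
Indeed, if $r^n\le N^{-1/6}$, then (II) bounds the left-hand side by $Cr^{3n}\le CN^{-1/3}r^n$. Otherwise, $|\delta|_\infty+N^{-1/2}=(1+r)N^{-1/2}\le2N^{-1/3}r^n$. In both cases (III) holds for large $N$.

**Step 3: the final time.**

Write $h=h_T$, and let $e_\zeta$ be the function $e$ of Lemma 3 for the initial law $\xi\pi_T$ and the potential $h$. That lemma gives
$$
(H_T^\zeta-D_T^\zeta)(\Phi)=\frac{N-1}s\int_0^\infty\pi_T(\Phi\mathbf 1_{h\le r})^2e_\zeta(r,r)\,dr,
$$
$$
D_T^\zeta(\Phi)=\frac{N-1}s\iint\Phi(y)^2\frac{\zeta(y')}{\zeta(y)}\{h(y)-h(y')\}_+e_\zeta(h(y),h(y'))\,\pi_T(dy)\pi_T(dy').
$$
Both forms are nonnegative, and hence so is $J_T^\zeta$.

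Since $a(N-2)\le\Sigma\le N-2$, the integrand defining $e_\zeta(r,r')$ varies by at most a factor $a^{-2}$. Changing one particle changes it by a factor $1+O(1/N)$. Changing the laws of the particles one at a time shows that $\log e_\zeta(r,r')$ is Lipschitz on $\{a/2\le\zeta\le2/a\}$, uniformly in $r$, $r'$ and $N$. So are $\log s$ and $\log\zeta$.

This proves (I) whenever $L$ exceeds a constant depending on $\varepsilon$. It also gives $\|A_T^{\zeta+\tau\delta}-A_T^\zeta\|\le C|\delta|_\infty$, which implies (11). For complex $\zeta$ as in (10), we have $|e_\zeta|\le\pi_T(|\xi|)^Na^{-2}e_1$. This proves (II) whenever $M$ exceeds a constant depending on $\varepsilon$.

We now fix $t<T$ and assume (I)–(III) at time $t+1$. Forms without a time index are those at time $t+1$.

**Step 4: improved derivative bounds.**

Let $\mathcal C=\{\lambda\zeta:\zeta\in\mathcal Z_{t+1},\ a/2\le\lambda\le2/a\}$. We claim that
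$$
N^{-1/2}\|\partial A^Z\|+N^{-1}\|\partial^2A^Z\|\le CN^{-\kappa},\qquad Z\in\mathcal C.\tag{12}
$$
Take $\zeta\in\mathcal Z_{t+1}$ and a centred $\delta$ with $|\delta|_\infty\le1$. Let $\phi(\tau)$ be either component of $A^{\zeta+\tau\delta/\sqrt N}(\Phi)$, divided by the same component of $A^1(\Phi)$. If the denominator is zero, so is the numerator, by (II), and there is nothing to prove.

Put $r=N^\kappa$. On $[-r,r]$, (II) gives $|\phi|+|\phi'''|\le C$, and (III) gives a polynomial $\chi$ of degree less than $3n$ with
$$
|\phi-\chi|\le N^{-1/4}r^n=N^{-1/8}\le r^{-3}.
$$
Since $|\chi|\le C$, equivalence of norms on polynomials of bounded degree gives $|\chi^{(j)}|\le Cr^{-j}$ on $[-r,r]$. Central differences with step $1/r$, and the bound on third derivatives, give $|(\phi-\chi)'(0)|+|(\phi-\chi)''(0)|\le C/r$. Thus $|\phi'(0)|+|\phi''(0)|\le CN^{-\kappa}$.

Polarization gives the mixed derivatives in centred directions. A general direction is a centred one plus a multiple of $\zeta$, and homogeneity gives $\partial A^\zeta[\zeta]=-A^\zeta$ and $\partial^2A^\zeta[\zeta,\cdot]=-2\partial A^\zeta$. Rescaling $\zeta$ completes the proof of (12).

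**Step 5: isolating two particles.**

For functions $w$ of $x_{t+1:T}$, write $\|w\|^2=H^1(w)$. Put
$$
\bar u=\int u_y\,\pi_t(dy),\qquad G'(\Phi)=\frac1N\int\|u_y\|^2\pi_t(dy),\qquad G(\Phi)=\|\bar u\|^2+G'(\Phi).
$$
None of these depends on $\zeta$. We say that a pair of forms at time $t$ is $O(\lambda)$ if its components are bounded in absolute value by $C\lambda G$ and $C\lambda G'$. Note that $\int\|u_y\|\pi_t(dy)\le(NG')^{1/2}$.

Let $\pi_t(\zeta)=1$ and $a/2\le\zeta\le2/a$, so that $a\le sh_t\le1/a$ and $Z\in\mathcal C$. Let
$$
\hat\sigma^2=k_1k_2(k_1\wedge k_2)/\zeta^+.
$$
For any family $\tilde A$ of pairs of forms indexed by $Z$, let $\mathcal M_\zeta[\tilde A]$ be the right-hand side of (9), with $\tilde A$ in place of $A_{t+1}$ and $\hat\sigma$ in place of $\sigma$. The map $\mathcal M_\zeta$ is linear. With constants depending only on $\varepsilon$,
$$
\mathrm E\Big\|\frac1N\sum_i\frac{u_i}{\xi_i}\Big\|^2\le\|\bar u\|^2+\frac1N\mathrm E\Big\|\frac{u_1}{\xi_1}\Big\|^2\le CG,\qquad
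D^1(\Psi_1)+D^1(\hat\sigma\Psi_1)\le C\|u_1\|^2.\tag{13}
$$

The variance of an average gives $\mathrm E(|\sigma^2-\hat\sigma^2|\mid y^1,y^2)\le CN^{-1/2}$ at every point of $\mathsf X$. Moreover, by (I),
$$
|D^Z(\sigma w)-D^Z(\hat\sigma w)|\le CD^1(|\sigma^2-\hat\sigma^2|^{1/2}w).
$$
Taking $w=\Psi_1$ and $w=\Psi_1-\Psi_2$, we obtain
$$
A_t^\zeta=\mathcal M_\zeta[A]+O(N^{-1/2}).\tag{14}
$$

Let $Y=N^{-1}\sum_{i\ge3}k_i$, and let $\mathrm E_{12}$ integrate over $y^1,y^2$ with $Y$ fixed and $Z=Y+(k_1+k_2)/N$. Expanding the squares gives $\mathcal M_\zeta[A]=\mathrm E\Lambda_\zeta(Y)$, where $\Lambda_\zeta=(\Lambda^H,\Lambda^D)$ and
$$
\begin{aligned}
\Lambda^D&=\frac1N\mathrm E_{12}\{H^Z(u_1/\xi_1)-\theta D^Z(\hat\sigma\Psi_1)\},\\
\Lambda^H&=\Lambda^D+\frac\theta N\mathrm E_{12}D^Z(\hat\sigma\Psi_1,\hat\sigma\Psi_2)+\frac{N-1}N\mathcal I[H],\\
\mathcal I[Q]&=\iint Q^{Y+(k_y+k_{y'})/N}(u_y,u_{y'})\,\pi_t(dy)\pi_t(dy').
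\end{aligned}
$$
By (13), the terms other than $\mathcal I[H]$ are bounded by $CG'\sup\|A^Z\|$, and their $j$th derivatives in $Y$ by $CG'\sup\|\partial^jA^Z\|$.

For $\mathcal I[Q]$, decompose $Q^{Y+(k_y+k_{y'})/N}$ into $Q^Y$, the two first differences, and the mixed second difference. In each first difference, one argument integrates to $\bar u$. Therefore
$$
|\mathcal I[Q]-Q^Y(\bar u)|\le C\big(N^{-1/2}\sup\|\partial Q\|+N^{-1}\sup\|\partial^2Q\|\big)G.\tag{15}
$$
Here norms are relative to $H^1$, and suprema are over the points $Y+(\tau k_y+\tau'k_{y'})/N$ with $\tau,\tau'\in[0,1]$.

Applying (15) to $Q=\partial^jH$ and using (II) gives
$$
\partial^j\Lambda_\zeta(Y)=O(N^{j/2}),\qquad0\le j\le3,\tag{16}
$$
for all $Y$ within distance $CN^{-1/4}$ of $\mathcal C$.

**Step 6: positivity at time $t$.**

Let $\zeta\in\mathcal Z_t$. By (12) and (15), we may replace $Z$ by $Y$ in $\Lambda_\zeta(Y)$, and its last term by $H^Y(\bar u)$, at a cost $O(N^{-\kappa})$.

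Next, replace the summands of $Y$ by their mean $\zeta^+/N$, one at a time. The first-order Taylor terms have mean zero, and each remainder has norm at most $CN^{-2}N^{1-\kappa}$ by (12). Adding the missing $2\zeta^+/N$ costs $CN^{-1/2}$. Hence $\|\mathrm EA^Y-A^{\zeta^+}\|\le CN^{-\kappa}$.

With (14), this gives $A_t^\zeta=(\hat H^\zeta,\hat D^\zeta)+O(N^{-\kappa})$, where
$$
\begin{aligned}
\hat D^\zeta&=\frac1N\int\Big\{J^{\zeta^+}(u_y)+D^{\zeta^+}\big((\theta'-\theta\beta_y)^{1/2}u_y\big)\Big\}\frac{\pi_t(dy)}{\xi(y)},\\
\hat H^\zeta&=\hat D^\zeta+H^{\zeta^+}(\bar u)+\frac{\theta s}N\int_0^\infty D^{\zeta^+}\big(w_r/\sqrt{\zeta^+}\big)\,dr,
\end{aligned}\tag{17}
$$
and
$$
\beta_y=\frac{\mathrm E\{k_2(k_y\wedge k_2)\}}{k_y\zeta^+}\in[0,1],\qquad
w_r=\int\mathbf 1\{h_t(y)p_t(y,\cdot)>r\}\,u_y\,\pi_t(dy).
$$
For the last term of (17), we used
$$
\mathrm E_{12}D^{\zeta^+}(\hat\sigma\Psi_1,\hat\sigma\Psi_2)=\iint D^{\zeta^+}\Big(\frac{k_y\wedge k_{y'}}{\zeta^+}u_y,u_{y'}\Big)\pi_t(dy)\pi_t(dy')
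$$
and wrote the minimum as an integral of a product of indicators.

Every term in (17) is nonnegative. Because $\theta'-\theta\beta_y\ge(1-\theta)/2$, the expression in braces is at least $\frac{1-\theta}2H^{\zeta^+}(u_y)$. This is where $\theta<1$ is needed. Also,
$$
\hat J^\zeta:=\hat H^\zeta-\theta'\hat D^\zeta\ge(1-\theta')\hat H^\zeta.
$$
Thus $\hat D^\zeta$ is comparable to $G'$, and $\hat H^\zeta$ and $\hat J^\zeta$ are comparable to $G$, with constants depending only on $(\varepsilon,\theta,L)$. The error $O(N^{-\kappa})$ is therefore a relative error:
$$
e^{-CN^{-\kappa}}\hat Q^\zeta\le Q_t^\zeta\le e^{CN^{-\kappa}}\hat Q^\zeta,\qquad Q\in\{H,D,J\}.\tag{18}
$$
In particular, $J_t^\zeta$ and $D_t^\zeta$ are nonnegative. For large $N$, the factors in (18) lie in $[1/2,2]$. Then $(H_t^1,D_t^1)$ is comparable to $(G,G')$, with constants which involve neither $M$ nor $n$.

**Step 7: statements (II) and (I) at time $t$.**

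Let $\zeta$ be complex as in (10), and extend $\|\cdot\|$ to complex functions as a Hermitian seminorm. In (9), write $A^Z=s^{-1}A^{Z/s}$ and $\sigma\Psi_i=(\sigma/k_i)u_i/\xi_i$. The functions $Z/s$ and $\sigma/k_i$ are real and do not depend on $\zeta$, so (I) at time $t+1$ applies.

Bound the complex measure $(\xi\pi_t)^{\otimes N}$ by $(|\xi|\pi_t)^{\otimes N}$, whose mass is bounded by (10). Under the normalized version of $|\xi|\pi_t$, the mean of $u_y/\xi(y)$ has seminorm at most
$$
\|\bar u\|+CN^{-1/2}\int\|u_y\|\pi_t(dy)\le CG^{1/2}.
$$
The computation in (13) then gives $|H_t^\zeta|\le CG$ and $|D_t^\zeta|\le CG'$, with constants depending only on $(\varepsilon,\theta,L)$. Together with Steps 3 and 6, this fixes $M$ and proves (II).

For (I), let $Q\in\{J,D\}$ and $d=|\zeta-\zeta'|_\infty$. If $d\le1/N$, then (II) and Step 6 give, for large $N$,
$$
|Q_t^\zeta-Q_t^{\zeta'}|\le C\sqrt N\,d\,Q_t^{\zeta'}\le Cd^{1/2}Q_t^{\zeta'}\le d^{\kappa/2}Q_t^{\zeta'}.
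$$

Suppose that $d>1/N$. By (17), $\hat J^\zeta$ and $\hat D^\zeta$ are nonnegative combinations of values of $J^{\zeta^+}$ and $D^{\zeta^+}$. The functions $u_y$, $\bar u$ and $w_r$ do not depend on $\zeta$. The logarithms of $\xi$, $s$, $\zeta^+$ and $\theta'-\theta\beta_y$ are Lipschitz in $\zeta$, with constants depending only on $(\varepsilon,\theta)$. By (8) and (I) at time $t+1$, there is thus $C_0=C_0(\varepsilon,\theta)$ such that
$$
\hat Q^\zeta\le\exp\{C_0d+L(1-a)d+(1-a)^{\kappa/2}d^{\kappa/2}\}\,\hat Q^{\zeta'}.
$$
Choose $L\ge C_0/a$. Since $d^{\kappa/2}\ge N^{-\kappa/2}$, the errors $CN^{-\kappa}$ from (18) are at most $\{1-(1-a)^{\kappa/2}\}d^{\kappa/2}$ for large $N$. This proves (I).

**Step 8: statement (III) at time $t$.**

Let $\zeta$ and $\delta$ be as in (III). We first show that
$$
A_t^{\zeta+\delta}=\mathcal M_\zeta\big[Z\mapsto A^{Z+\delta^+}\big]+O(|\delta|_\infty+N^{-1/2}).\tag{19}
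$$
Use primes for the quantities associated with $\zeta'=\zeta+\delta$. By (14), $A_t^{\zeta'}=\mathrm E\Lambda_{\zeta'}(Y')+O(N^{-1/2})$, while the main term of (19) is $\mathrm E\Lambda_\zeta(Y+\delta^+)$.

At a fixed argument, $\Lambda_{\zeta'}-\Lambda_\zeta=O(|\delta|_\infty)$. For the terms other than $\mathcal I[H]$, this holds because the densities and multipliers change by factors $1+O(|\delta|_\infty)$, and $Z$ moves by $O(|\delta|_\infty/N)$. The term $\mathcal I[H]$ depends on $\zeta$ only through $s$, and its derivative in $\log s$ is
$$
\frac2N\iint\partial H^{Y+(k_y+k_{y'})/N}[k_y](u_y,u_{y'})\,\pi_t(dy)\pi_t(dy').
$$
By (II), replacing the base point by $Y$ changes this by at most $CG$. The remaining expression is at most $CN^{-1/2}\|\bar u\|\int\|u_y\|\pi_t(dy)\le CG$.

Now let $X_i=k_i/N$ and $X_i'=(k_i'-\delta^+)/N$, with the particles drawn from $\xi\pi_t$ and $\xi'\pi_t$, respectively. Both have mean $\zeta^+/N$ and supremum norm at most $C/N$. For a bilinear form $\mathsf b$ of norm at most one,
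$$
|\mathrm E\,\mathsf b(X_i,X_i)-\mathrm E\,\mathsf b(X_i',X_i')|\le C|\delta|_\infty N^{-2}.
$$
Replace the $X_i'$ by the $X_i$ one at a time in $\Lambda_\zeta(\delta^++\sum_{i\ge3}X_i')$. By Taylor's formula and (16), the expectation changes in total by
$$
O\big(N\cdot N\cdot|\delta|_\infty N^{-2}+N\cdot N^{3/2}N^{-3}\big)=O(|\delta|_\infty+N^{-1/2}).
$$
Finally, $Y'$ differs from $\delta^++\sum_{i\ge3}X_i'$ by $2\delta^+/N$, which costs $O(N^{-1/2})$ by (16). This proves (19).

Apply (19) with $\tau\delta$ in place of $\delta$. The linear map $\mathcal M_\zeta$ does not depend on $\tau$, so
$$
\mathcal RA_t^{\zeta+\tau\delta}=\mathcal M_\zeta\big[Z\mapsto\mathcal RA^{Z+\tau\delta^+}\big]+O(|\delta|_\infty+N^{-1/2}).
$$
Let $\rho=(1-a)^{1/2}$, $r=\sqrt N|\delta|_\infty$, and $\lambda=\pi_{t+1}(Z)=N^{-1}\sum_ish_t(y^i)$, which has mean one. We split the expectation defining $\mathcal M_\zeta$ according to whether $\lambda\ge\rho$.

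If $\lambda\ge\rho$, then $Z/\lambda\in\mathcal Z_{t+1}$ and $|\delta^+/\lambda|_\infty\le\rho|\delta|_\infty$ by (8). Homogeneity and (III) at time $t+1$ give
$$
\|\mathcal RA^{Z+\tau\delta^+}\|\le\rho^{n-1}N^{-1/4}r^n.
$$
By (13) and Step 6, this event contributes at most $C_1\rho^{n-1}N^{-1/4}r^n$ in norm, where $C_1$ depends only on $(\varepsilon,\theta,L)$.

If $\lambda<\rho$, the norm of the remainder is at most $C$, by (II). Given $y^1,y^2$, this event has probability at most $e^{-N/C}$, by Hoeffding's inequality. Since $\|N^{-1}\sum_iu_i/\xi_i\|^2\le N^{-1}\sum_i\|u_i/\xi_i\|^2$, its contribution is $O(Ne^{-N/C})$.

Choose $n\ge3$ such that $C_1\rho^{n-1}\le1/2$. Then (11) holds, and the induction is complete.

**Step 9: conclusion.**

By (I), $\langle f,P_\theta f\rangle=H_1^1(f)\ge0$, and the term subtracted in the first line of (9) is nonnegative at every time. The forms of FM-BS obey the same recursion without this term, and agree with $H_T^\zeta$ at time $T$. By backward induction, they bound $H_t^\zeta$ from above for all $t$ and all $\zeta\in\mathcal Z_t$. Taking $t=1$ and $\zeta=1$ proves the theorem for bounded $f$, and density extends it to $L^2(\pi)$. ∎

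### A.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* (a) The first claim is $\Gamma_T\ge0$. Consider M$_\theta$-BS. We have $\gamma^F(i,i')\le p_ip_{i'}$, because $p_i\wedge p_{i'}\le1/2$. The Cauchy–Schwarz inequality and the exchangeability of $b$ and $l$ give
$$
|\Gamma_t(\psi)|\le\theta V_t(\psi),\qquad t<T.\tag{20}
$$

Suppose that $\psi$ depends on $(\mathbf x_T,b_T)$ only through $x_T^{b_T}$. Then $\psi_T$ is a function of $(\mathbf x_{1:T-1},x_T^{b_T})$. Lemma 3, applied conditionally on $\mathbf x_{1:T-1}$, gives $\mathbb E\{\psi_T(b)\psi_T(l)\}\ge0$. By (4) and (20),
$$
\mathbb E\{\psi(b)\psi(l)\}\ge-\theta\,\mathbb E\psi^2.\tag{21}
$$

For $t\le T-2$, apply (21) to
$$
\psi=\mathbf 1\{b_{t+1}=j\}\,\gamma^F(i,i')^{1/2}\,\nabla_t^{ii'}f(b),
$$
where $\gamma^F$ is computed from $B_t(\cdot\mid j)$. Summing over $j$ and $i<i'$ gives $\Gamma_t(f)\ge-\theta^2V_t(f)$. Moreover, $\Gamma_{T-1}(f)\ge0$, since its two factors coincide when $b_T=l_T$. By (5) and (20),
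$$
-\theta^2\mathcal E_{\rm BS}(f)\le\mathcal E_\theta(f)-\mathcal E_{\rm FM}(f)=\sum_{t<T}\Gamma_t(f)\le\theta\,\mathcal E_{\rm BS}(f).
$$
This gives the bounds on $\mathcal E_\theta$. The variance bound follows from (3).

(b) Given $\mathbf x$, the indices $b_T,\dots,b_1$ form a Markov chain. Let $f$ be pair-additive. Its terms with index greater than $t$ cancel in $\nabla_t^{ii'}f$, and those with index less than $t$ have conditional expectations depending only on $\mathbf x$ and $b_t$. Thus $\nabla_t^{ii'}f(b)$ depends on $b$ only through $b_{t+1}$. The two factors in $\Gamma_t(f)$ therefore coincide whenever $\gamma_t\ne0$ under M$_\theta$-BS, so $\Gamma_t(f)\ge0$. If $f$ is additive, $\nabla_t^{ii'}f(b)$ does not depend on $b$, and $\Gamma_t(f)\ge0$ under CM-BS too. We conclude by (5). ∎

*Proof of Proposition 1.* Constants here depend only on $\varepsilon$. With $a=\varepsilon^4$, all weights and backward probabilities lie in $[a/N,1/(aN)]$. Hence $\gamma^F$ and $\gamma^C$ lie between two constant multiples of $p_ip_{i'}/N$. By (2), given $\mathbf x$, $b_{t:T}$ and $l_{t+1:T}$, the probability that $l_t=b_t$ is at most $1/(aN)$.

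For $t<T$ and any $\phi\in L^2(\pi)$, the argument for (20) therefore gives $|\Gamma_t(\phi)|\le C\theta N^{-2}V_t(\phi)$ under M$_\theta$-BS, and $|\Gamma_t(\phi)|\le CN^{-1}V_t(\phi)$ under CM-BS. By (5), in operator norm,
$$
\|P_{\rm FM}-P_\theta\|\le C\theta N^{-2},\qquad\|P_{\rm FM}-P_{\rm CM}\|\le CN^{-1}.\tag{22}
$$
By Karjalainen et al. (2026, Theorem 1 and Proposition 2), under (A) and for $N$ above a threshold depending only on $\varepsilon$, the norm of $P_{\rm BS}$ on $L_0^2(\pi)$ is at most $CN^{-1/2}\log^2N$, for every $T$. By (21) with $\theta=0$, we have $0\le P_{\rm FM}\le P_{\rm BS}$. With (22), the norms of all our operators on $L_0^2(\pi)$ thus tend to zero, uniformly in $T$ and $\theta$.

Let $f$ be centred and as in the statement. Given $\mathbf x$, the conditional law of $b_{1:T-2}$ given $b_{T-1:T}$ is at least $a^2$ times its marginal law. Hence, for large $N$,
$$
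\sum_{t\le T-2}V_t(f)=\mathbb E\operatorname{var}(f\mid\mathbf x,b_{T-1:T})\ge a^2\mathcal E_{\rm BS}(f)\ge\tfrac12a^2\operatorname{var}_\pi(f).
$$
For $t\le T-2$, we have $\mathbb P(b_{t+2}\ne l_{t+2}\mid\mathbf x)\ge1/2$. Under M$_\theta$-BS, it follows that
$$
\mathbb P(b_{t+1}=l_{t+1}=j\mid\mathbf x)\ge\frac{a^2}{2N^2}\ge\frac{a^3}{2N}\,\mathbb P(b_{t+1}=j\mid\mathbf x).
$$
The proof of Theorem 2(b) now gives $\Gamma_t(f)\ge c\theta N^{-2}V_t(f)$ for pair-additive $f$. Under CM-BS and for additive $f$, it gives $\Gamma_t(f)\ge cN^{-1}V_t(f)$. In both cases, $\Gamma_{T-1}(f)\ge0$.

Let $(P,P',\eta)$ be $(P_\theta,P_{\rm FM},\theta N^{-2})$ in the first case and $(P_{\rm CM},P_{\rm M},N^{-1})$ in the second. Using (22), for large $N$ we have $\|P'-P\|\le C\eta$ and $\langle f,(P'-P)f\rangle\ge c\eta\operatorname{var}_\pi(f)$. The resolvent identity gives
$$
\begin{aligned}
\operatorname{var}(f,P')-\operatorname{var}(f,P)&=2\langle(I-P')^{-1}f,(P'-P)(I-P)^{-1}f\rangle\\
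&=2\langle f,(P'-P)f\rangle+o(1)\,\eta\operatorname{var}_\pi(f),
\end{aligned}
$$
uniformly in $T$, $\theta$ and $f$. ∎

### A.4 Proofs of Propositions 2, 3 and 4

*Proof of Proposition 2.* By (1), the law of $\mathbf x$ is that of the unconditional particle filter, whose expectation we denote by $\mathrm E$, reweighted by $S_4S_5$, where $S_t=N^{-1}\sum_ig_t(x_t^i)$. The signs $s_1^i$ and $s_5^i$ are independent of all other variables. Averaging over them replaces $s_1\tilde s_1s_5\tilde s_5$ by $\mathbf 1\{b_1=l_1,\ b_5=l_5\}$. Write $s^i=s_3^i$, let $v^j$ be the value of $v$ for particle $j$, and use bars for particle averages.

Under both rules, $b_5$ and $l_5$ are independent draws from $(W_5^j)_j$; for M-BS, this is because $b_6\ne l_6$. Each particle at time $5$ has $z_5=1$ with conditional probability $1/S_4$, where $S_4=12+30\bar v$. Hence
$$
\mathrm E\Big\{S_4S_5\sum_j(W_5^j)^2z_5^j\Bigm|\mathbf x_{1:4}\Big\}=\frac{169}NR_N(\bar v),\qquad
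R_N(\mu)=\mathrm E\frac1{1+12(1+K)/N},
$$
where $K$ is binomial with parameters $N-1$ and $1/(12+30\mu)$.

Suppose that $b_5=l_5$ and that this particle has $z_5=1$. The backward probabilities at time $4$ are then uniform. So $(b_4,l_4)$ is uniform over all pairs under BS, and over distinct pairs under M-BS. Under both rules, the draws at time $3$ are then independent, and
$$
B_3(i\mid j)\frac{s^i}{1+s^iv^j/4}=\frac{s^ie_j}N,\qquad e_j=\frac1{1+\bar sv^j/4}.
$$
Given the indices at times $3$ to $6$, the probability that $b_1=l_1$ is $1/N$ under BS. Under M-BS, it is $1/N$ if $b_3=l_3$, and $(1-1/N)/N$ otherwise. By exchangeability, with a common constant $c_N>0$,
$$
\begin{aligned}
\langle f,P_{\rm BS}f\rangle&=c_N\,\mathrm E\Big[R_N(\bar v)\,\bar s^2\Big\{e_1e_2+\frac{(e_1-e_2)^2}{2N}\Big\}\Big],\\
\langle f,P_{\rm M}f\rangle&=c_N\,\mathrm E\Big[R_N(\bar v)\,e_1e_2\Big\{\bar s^2-\frac{N-1}{N^2}s^1s^2\Big\}\Big].
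\end{aligned}\tag{23}
$$

We use the following property of Bernstein polynomials: if $\phi_n\to\phi$ in $C^2[0,1]$, then $p\mapsto\mathrm E\phi_n(\mathrm{Bin}(n,p)/n)$ converges to $\phi$ in $C^2[0,1]$. It holds because the first two derivatives are binomial expectations of rescaled first and second differences of $\phi_n$. It gives $R_N\to R$ in $C^2[-1/3,3]$, where
$$
R(\mu)=\frac{2+5\mu}{4+5\mu},\qquad R(0)=\frac12,\qquad R''(0)=-\frac{25}{16}.
$$

Given the $s^i$, the $v^j$ are independent with law $\nu(v)(1+\bar sv/4)$. Thus $\mathrm E\{R_N(\bar v)e_1e_2\mid s^{1:N}\}=\bar R_N(\bar s/4)$. Here $\bar R_N(\mu)$ is the mean of $R_N(\bar v)$ when $v^1,v^2\sim\nu$ and the other $v^j$ have law $\nu(v)(1+\mu v)$, whose mean is $\mu$. The same property gives $\bar R_N\to R$ in $C^2[-1/4,1/4]$. Averaging over $s^1,s^2$ produces one quarter of a second difference with step $1/(2N)$, so
$$
\mathrm E\{R_N(\bar v)e_1e_2s^1s^2\}\sim\frac{R''(0)}{16N^2}.
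$$
Also, $e_1-e_2=\bar s(v^2-v^1)e_1e_2/4$, and $N^2\mathrm E\bar s^4\to3$. Since $\bar s$ concentrates exponentially at zero,
$$
\mathrm E\{R_N(\bar v)\bar s^2(e_1-e_2)^2\}\sim\frac{6R(0)}{16N^2}.
$$
Substituting in (23),
$$
\langle f,(P_{\rm M}-P_{\rm BS})f\rangle\sim c_N\frac{-R''(0)-3R(0)}{16N^3}=\frac{c_N}{256N^3}>0.
$$
The claim on Corollary 1 follows from (6). ∎

*Proof of Proposition 3.* Let $s^i$ and $v^j$ be the particles at times $1$ and $2$. By (1), the $s^i$ are independent fair signs and, given them, the $v^j$ are independent with law $(1+\bar sv/2)/2$. We have
$$
\mathbb E(f\mid\mathbf x,b_2=j)=\frac{\bar sv^j}{1+\bar sv^j/2}.
$$
Given the $s^i$, these variables are independent, centred and bounded by $2|\bar s|$. Under FM-BS and M-BS, $b_2\ne l_2$, so the autocovariance is zero. Under BS, it is at most $4N^{-1}\mathbb E\bar s^2=4N^{-2}$.

For CM-BS, (5) then gives $\langle f,P_{\rm CM}f\rangle=-\Gamma_1(f)$. Let $v,v'$ be the states selected at time $2$. We have $f(1,v)-f(-1,v)=8v/3$. The number of pairs $i<i'$ with $s^i\ne s^{i'}$ is asymptotic to $N^2/4$ in probability, and for these pairs
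$$
N^3\gamma^C(i,i')-\frac{9/16}{1+vv'/4}\to0
$$
in probability. The signs $v,v'$ are asymptotically independent and fair. By bounded convergence,
$$
N\langle f,P_{\rm CM}f\rangle\to-\frac12\Big(\frac1{1+1/4}-\frac1{1-1/4}\Big)=\frac4{15}.\qquad∎
$$

*Proof of Proposition 4.* Let $\mathsf X=\{0,1,\dagger\}$, $n\ge1$ and $\alpha,\eta\in(0,1)$. The model consists of $k$ independent blocks of $n+1$ time steps. The first state of a block is Bernoulli$(\alpha)$, whatever the previous state. Within a block, the transitions are as follows:

- from $0$, make a Bernoulli$(\alpha)$ draw;
- from $1$, make such a draw with probability $\eta$, and go to $\dagger$ otherwise;
- from $\dagger$, stay at $\dagger$.

At step $n+1$, the Bernoulli draw is replaced by the value $0$. At the first $n$ steps, the potentials of $0,1,\dagger$ are $1,\eta^{-1},\eta^{-2}$. At step $n+1$, they are $1,1,\eta^{2n+1}$. Let $f=(-1)^{\#\{t:\,x_t=1\}}$.

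Within a block, the unnormalized weight of a path which avoids $\dagger$ is its probability under $n$ independent Bernoulli$(\alpha)$ draws. The other paths have total weight at most $\eta$. Hence, as $\eta\to0$, both the reference and the output avoid $\dagger$ with probability tending to one.

In a given block, let $\tau$ be the first step at which one of the two particles equals $1$. Up to that step, the free particle is a fresh Bernoulli draw. Outside an event of probability at most $(1-\alpha)^{2n}+\alpha+o(1)$, we therefore have $\tau\le n$, and the two particles at step $\tau$ are $0$ and $1$.

By the choice of potentials, the free particle equals $\dagger$ at all later steps of the block, with probability tending to one. The output, which avoids $\dagger$, then has the index of the reference at those steps. Before step $\tau$, both particles equal $0$. At step $\tau$, the two backward probabilities are exactly $1/2$. Given all previous draws, the bit at step $\tau$ is thus flipped with probability $1/2$ under BS, $(1+\theta)/2$ under M$_\theta$-BS, and $1$ under CM-BS.

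Each block therefore contributes to $f(x_{1:T})f(\tilde x_{1:T})$ a sign with conditional mean $0$, $-\theta$ or $-1$, respectively. Under every rule, the expectation of the product differs from the $k$th power of this mean by at most $C\{(1-\alpha)^{2n}+\alpha\}+o(1)$. Letting $\eta\to0$, then $n\to\infty$, and then $\alpha\to0$ proves the claim. ∎
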